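\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\real}{\mathbb{R}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\htop}{h_{\mathrm{top}}}
\DeclareMathOperator{\tr}{tr}

\title{\bf A converse dissipativity theorem\\ for the dimension and entropy of attractors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The dissipativity theorem for $p$-dominant systems bounds the dimension of the attractors of an interconnection by a sum of integers, one per component, provided that the components share a spectral gap. We ask how much dimension and how much entropy a nonlinear component can contribute when no gap is assumed. The relevant quantity is the \emph{defect} of its differential dissipation inequality: the least average trace of a term that must be added to the supply for a positive storage to exist along each trajectory. The sum of the defects bounds the dimension and the entropy of a dissipative interconnection. The main result is a converse. It applies to smooth controllable systems without feedthrough whose linearization is minimal along one periodic trajectory, and to a class of quadratic supplies that includes passivity and gain. For these systems, both bounds are approached by attractors of closed loops with time-periodic environments. If that linearization can be stabilized by a strictly dissipative static feedback, the defect at rate zero is exactly the supremum of the topological entropy that the system generates in dissipative time-periodic environments.
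\end{abstract}

\section{Introduction}

Dissipativity theory \cite{Willems} derives properties of an interconnection from one inequality per component. In stability analysis, converse theorems show that this decomposition is the right one: a system that is stable against all passive environments must itself be passive \cite{Khong}. Forni and Sepulchre \cite{FS17,FS19} extended the direct half of the theory to systems with nontrivial attractors. When two components admit differential storages with $p_1$ and $p_2$ negative eigenvalues, the asymptotic behavior of their dissipative interconnection has dimension at most $p_1+p_2$. The hypothesis requires a spectral gap at a rate $\lambda$ common to both components. It leaves open what a component contributes to the attractors when there is no such gap.

The present paper addresses that question. The storage is kept positive definite, but the dissipation inequality is allowed to fail. The least average failure at rate $\lambda$ is a number $h_\lambda(\Sigma)$, the defect of the system $\Sigma$. The real number $d_\lambda=h_\lambda/\lambda$ takes over the role of the integer $p$. If $\Sigma$ is in feedback with an environment $\Delta$ with the opposite supply, every attractor $\calA$ satisfies
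\begin{equation}\label{eq:bounds}
\dim\calA\le d_\lambda(\Sigma)+d_\lambda(\Delta),\qquad
\htop(\calA)\le h_0(\Sigma)+h_0(\Delta).
\end{equation}

Bounds of this type follow from estimates on infinitesimal volumes, and several are known \cite{Smith,Matveev,Ofir,Angeli}. One expects them to be conservative for two reasons. The storage is a sum of quadratic forms, one per component. Moreover, volume growth need not leave any trace on an attractor: a linear saddle expands lengths and has no entropy. We show that nothing is lost on either count once the environment is free to vary among time-periodic systems. For every minimal nonlinear system without feedthrough and every admissible supply (Definitions \ref{def:admissible} and \ref{def:minimal}), neither $d_\lambda(\Sigma)$ nor $h_0(\Sigma)$ can be replaced in \eqref{eq:bounds} by a smaller number. Under an additional stabilizability assumption, classically dissipative environments suffice for the entropy. They also suffice for the integer part of the dimension bound when $d_\lambda(\Sigma)$ is a non-integer larger than the order of $\Sigma$.

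Section \ref{sec:defect} defines the defect and proves \eqref{eq:bounds}. Section \ref{sec:linear} identifies the defect along a trajectory with the largest volume growth that dissipative feedback can extract from the linearization. Section \ref{sec:converse} states the converse theorems and evaluates them on the nonlinear mass-spring-damper system of \cite{FS17}. Section \ref{sec:proofs} proves them by converting volume growth into attractors.

\section{Dissipativity with a defect}
\label{sec:defect}

We consider smooth systems $\dot x=f(t,x,u)$, $y=g(t,x,u)$, with $x\in\real^n$, that are either time-invariant or periodic in $t$. A \emph{segment} $\gamma$ is a solution with bounded measurable input on a compact time interval, which we write as $[0,T]$. The linearization along $\gamma$ is
\begin{equation}\label{eq:lin}
\dot{\delta x}=A(t)\delta x+B(t)\delta u,\qquad \delta y=C(t)\delta x+D(t)\delta u .
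\end{equation}
Each system comes with a supply $s(y,u)=y^TQy+2y^TLu+u^TRu$, and we put $s_\rho(y,u):=s(y,u)+\rho(|y|^2+|u|^2)$.

For a square matrix $M$ with singular values $\sigma_1\ge\sigma_2\ge\cdots$, let $\ell(M):=\sum_i\max(\log\sigma_i,0)$. The number $e^{\ell(M)}$ is the largest factor by which $M$ expands volumes of any dimension $k\geq 0$. Hence $\ell(M_1M_2)\le\ell(M_1)+\ell(M_2)$.

\begin{definition}\label{def:defect}
Fix a rate $\lambda\ge0$. A \emph{storage along $\gamma$ with slack $\rho$} is a pair of symmetric matrix functions, $P(t)>0$ absolutely continuous and $W(t)\ge0$ integrable, such that \eqref{eq:lin} satisfies
\begin{equation}\label{eq:di}
\frac{d}{dt}\big(\delta x^TP\delta x\big)+2\lambda\,\delta x^TP\delta x\le s_\rho(\delta y,\delta u)+2\,\delta x^TW\delta x
\end{equation}
for almost every $t$ and all $\delta x,\delta u$. Its \emph{cost} is
\[
\ell\big(P(0)^{1/2}\big)+\int_0^T\tr(P^{-1}W)\,dt+\ell\big(P(T)^{-1/2}\big).
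\]
Let $c(\gamma)\in[0,\infty]$ be the infimum of the numbers $c$ for which there is a $k>0$ such that, for every $\rho>0$, some storage with slack $\rho$ has $P\ge kI$ and cost at most $c$. The \emph{defect} of the system is
\[
h_\lambda(\Sigma):=\sup_{\calO}\ \limsup_{T\to\infty}\ \sup_\gamma\ \frac{c(\gamma)}{T}.
\]
Here $\calO$ ranges over compact sets of pairs $(x,u)$, $\gamma$ ranges over segments of duration $T$ in $\calO$, and an empty supremum is zero. For $\lambda>0$, the \emph{degree} is $d_\lambda(\Sigma):=h_\lambda(\Sigma)/\lambda$.
\end{definition}

The slack accommodates singular supplies such as passivity. It can be ignored when one looks for upper bounds. In particular, suppose that a constant or state-dependent $P$ satisfies \eqref{eq:di} with $\rho=0$ and $\tr(P^{-1}W)\le h$ everywhere. Then $h_\lambda(\Sigma)\le h$. The case of a constant $P$ and $W=0$ is $0$-dissipativity with rate $\lambda$ \cite{FS17}. It is called strict if $\eps|\delta x|^2$ can be added to the left-hand side for some $\eps>0$.

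The trace in the cost measures volume growth.

\begin{lemma}\label{lem:volume}
Suppose that $\dot{\delta x}=A(t)\delta x$, with transition matrix $\Phi$, satisfies \eqref{eq:di} with zero in place of $s_\rho$. Then for $0\le t\le T$,
\[
\ell\big(e^{\lambda(T-t)}P(T)^{1/2}\Phi(T,t)P(t)^{-1/2}\big)\le\int_t^T\tr(P^{-1}W).
\]
\end{lemma}
\begin{proof}
Let $X$ be an $n\times k$ solution of $\dot X=(A+\lambda I)X$ of rank $k$, and let $\Gamma=X^TPX$. Then $\dot\Gamma\le2X^TWX$ and $X\Gamma^{-1}X^T\le P^{-1}$. Therefore $\frac{d}{dt}\log\det\Gamma\le2\tr(P^{-1}W)$. Integrate, and maximize over $X$ and $k$.
\end{proof}

A \emph{closed} system has no input, no output and zero supply. Its invariant sets are those of the flow in the time-invariant case, and those of the period map in the periodic case. The topological entropy $\htop$ is always measured per unit time. An \emph{attractor} is an asymptotically stable compact invariant set.

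\begin{proposition}\label{prop:closed}
Every compact invariant set $\calA$ of a closed system $\Sigma$ satisfies $\htop(\calA)\le h_0(\Sigma)$. Its Hausdorff dimension is at most $d_\lambda(\Sigma)$ for every $\lambda>0$.
\end{proposition}
\begin{proof}
Let $\psi^T$ be the time-$T$ map, where $T$ is a multiple of the period if there is one, and let $h>h_\lambda(\Sigma)$. Lemma \ref{lem:volume} and the subadditivity of $\ell$ give $\ell(e^{\lambda T}\partial\psi^T)\le hT$ on $\calA$ for large $T$.

For $\lambda=0$, the positive Lyapunov exponents of any ergodic measure on $\calA$ therefore sum to at most $h$. That sum bounds the entropy of the measure \cite{Ruelle}, and the variational principle gives $\htop(\calA)\le h$.

For $\lambda>0$, take $d$ with $h/\lambda<d<n$; if there is none, the bound $h/\lambda$ is trivial. Put $\omega_d=\sigma_1\cdots\sigma_k\sigma_{k+1}^{d-k}$ with $k=\lfloor d\rfloor$. Since $\omega_d\le e^{\ell}$, we have $\sup_\calA\omega_d(\partial\psi^T)\le e^{(h-\lambda d)T}<1$. By the theorem of Douady and Oesterl\'e \cite{DO}, this inequality implies that the Hausdorff dimension of $\calA$ is at most $d$.
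\end{proof}

Defects are subadditive under interconnection.

\begin{proposition}\label{prop:inter}
Let $\Sigma$, with state $x$, input $v$ and supply $s$, be an interconnection of finitely many systems $\Sigma_i$ with supplies $s_i$. Assume that each input $u_i$ is a smooth function of $(t,x,v)$, and that all time dependence has a common period. If the linearized interconnection satisfies $\sum_is_i(\delta y_i,\delta u_i)\le s(\delta y,\delta v)$, then
\[
h_\lambda(\Sigma)\le\sum_ih_\lambda(\Sigma_i).
\]
\end{proposition}
\begin{proof}
Segments of $\Sigma$ in a compact set induce segments of the $\Sigma_i$ in compact sets. Take $P$ and $W$ block diagonal, so that the costs add. The slack terms sum to at most $\rho K(|\delta x|^2+|\delta v|^2)$, with $K$ independent of $\rho$. The second term is a slack for $\Sigma$. The first is absorbed in $W$ at a cost that vanishes with $\rho$, because $P\ge kI$.
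\end{proof}

Propositions \ref{prop:closed} and \ref{prop:inter} prove \eqref{eq:bounds}, and we claim little novelty for them. For closed systems, the trace criterion goes back to Smith \cite{Smith}. The optimality of adapted metrics for volume growth in closed systems is proved in \cite{Kawan}. Matveev, Proskurnikov, Pogromsky and Fridman \cite{Matveev} bound the entropy of discrete-time networks through storages of the subsystems. Small-gain conditions for the contraction of $k$-dimensional volumes appear in \cite{Ofir,Angeli}. These interconnection results are sufficient conditions.

\begin{example}\label{ex:msd}
Consider the nonlinear mass-spring-damper system of \cite{FS17},
\begin{equation}\label{eq:msd}
\dot x_1=x_2,\qquad \dot x_2=\phi(x_1)-8x_2+u,\qquad y=x_1+2x_2,
\end{equation}
with the passivity supply $s=2yu$. Assume that $\phi$ is smooth, that $-18\le\partial\phi\le1$, and that $\partial\phi(0)=1$. If the slope reaches $-16$, the two eigenvalues of the Jacobian have the same real part there. The system is then strictly $p$-dominant for no $p<2$.

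The matrix $P=\left[\begin{smallmatrix}10&1\\1&2\end{smallmatrix}\right]$ satisfies $PB=C^T$. In the coordinates $(\frac{\sqrt{19}}{2}\delta x_1,\frac12\delta y)$ it becomes $2I$, and the symmetric part of the Jacobian becomes
\[
\begin{bmatrix}-1/2&b\\ b&-15/2\end{bmatrix},\qquad b=\frac{\partial\phi+17/2}{\sqrt{19}},\qquad b^2\le\frac{19}{4}.
\]
Its eigenvalues are $-4\pm r$ with $0\le r\le\sqrt{17}$. Thus \eqref{eq:di} holds with $\tr(P^{-1}W)=(\lambda-4+r)_++(\lambda-4-r)_+$, which is nondecreasing in $r$. Put $\mu:=\sqrt{17}-4\approx0.123$. Then
\begin{equation}\label{eq:msd-defect}
h_\lambda=\lambda+\mu\qquad\text{for }0\le\lambda\le4+\sqrt{17}=1/\mu .
\end{equation}
The lower bound follows from Proposition \ref{prop:inter} and Lemma \ref{lem:volume}, because a constant input creates an equilibrium at the origin with eigenvalue $\mu$.

At $\lambda=1/\mu$ the degree is $1+\mu^2<1.016$. In any network of $N$ such systems with constant skew-symmetric coupling, the attractors therefore have dimension less than $1.016\,N$, in a state space of dimension $2N$.
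\end{example}

\section{Worst-case feedback of the linearization}
\label{sec:linear}

From now on, $\Sigma$ is time-invariant and has no feedthrough:
\begin{equation}\label{eq:plant}
\dot x=f(x,u),\qquad y=g(x),\qquad x\in\real^n .
\end{equation}

\begin{definition}\label{def:admissible}
The supply $s$ is \emph{admissible} if $R\ge0$ and there is a matrix $D_0$ such that $s(y,D_0y)<0$ for all $y\ne0$.
\end{definition}

Gain supplies are admissible with $D_0=0$, and the passivity supply is admissible with $D_0=-I$. For any admissible supply there are $\rho_0,\beta,K_0>0$ such that
\begin{equation}\label{eq:D0}
s_\rho(y,D_0y+v)\le-\beta|y|^2+K_0|v|^2\qquad\text{for }\rho\le\rho_0 .
\end{equation}

A \emph{controller} is a feedback around the linearization \eqref{eq:lin}, of the form
\begin{equation}\label{eq:controller}
\dot e=F(t,e)+B_e(t)\delta y,\qquad \delta u=C_e(t)e+D_e(t)\delta y .
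\end{equation}
The coefficients are measurable and bounded in $t$. The map $F$ is smooth in $e$, with derivatives bounded on bounded sets, and $F(t,0)=0$.

The controller has \emph{loss at most} $\int\tr W\,dt$ if $W(t)\ge0$ is bounded and measurable and, for some $\rho>0$,
\begin{equation}\label{eq:loss}
2\,\delta e^T\big(\partial_eF(t,e)\delta e+B_e\delta y\big)+2\lambda|\delta e|^2+s_\rho(\delta y,C_e\delta e+D_e\delta y)\le2\,\delta e^TW(t)\delta e
\end{equation}
for almost every $t$ and all $e,\delta e,\delta y$. A controller with zero loss is $0$-dissipative with rate $\lambda$ for the supply $-s$.

The next proposition is the analytic core of the paper. Its proof is in the appendix.

\begin{proposition}\label{prop:duality}
Let $s$ be admissible, let $\gamma$ be a segment of \eqref{eq:plant} of duration $T$, and let $c<c(\gamma)$. Then there is a linear controller of order $n$ with zero loss such that the closed-loop transition matrix $\Phi$ over $[0,T]$ satisfies
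\[
\sigma_1(e^{\lambda T}\Phi)\cdots\sigma_n(e^{\lambda T}\Phi)>e^{c}.
\]
\end{proposition}

Conversely, the argument of Proposition \ref{prop:inter} and Lemma \ref{lem:volume} give $\ell(e^{\lambda T}\Phi)\le c(\gamma)$ for every linear controller with zero loss. The search for a storage and the search for a destabilizing feedback are thus dual problems with no gap.

The feedback is built from the multiplier of an optimal storage. The multiplier selects a family of solutions of \eqref{eq:lin} along which the stored energy of the controller never becomes negative. The controller estimates by recursive least squares which member of the family is running, and supplies the corresponding input.

\section{Differential analysis and converse theorems}
\label{sec:converse}

An \emph{environment} of $\Sigma$ is a smooth time-periodic system $\Delta$ with input $y$, output $u$ and supply $-s$. The closed loop is well posed, and \eqref{eq:bounds} applies to it.

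\begin{definition}\label{def:minimal}
The system \eqref{eq:plant} is \emph{minimal} if any state can be steered to any other, and there is a periodic trajectory $\gamma_0$ whose linearization is controllable and observable over one period. An equilibrium with constant input may serve as $\gamma_0$.
\end{definition}

\begin{theorem}\label{thm:converse}
Let \eqref{eq:plant} be minimal and let $s$ be admissible. Then
\[
d_\lambda(\Sigma)=\sup\big\{\dim\calA-d_\lambda(\Delta)\big\}\quad\text{for every }\lambda>0,
\qquad
h_0(\Sigma)=\sup\big\{\htop(\calA)-h_0(\Delta)\big\}.
\]
The suprema run over environments $\Delta$ with finite defect and attractors $\calA$ of the closed loop. The first identity holds for both Hausdorff and topological dimension. In the second, $\Delta$ may be required to have order $4n$ and arbitrarily small defect.
\end{theorem}

The theorem shows that the degree cannot be improved as an additive bound. Suppose that $d'\le d_\lambda$ is another rule that assigns numbers to open systems and satisfies the first inequality in \eqref{eq:bounds}. Then $d'=d_\lambda$ on every minimal system with admissible supply.

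If the system can be stabilized along $\gamma_0$, the environment can be dissipative in the classical sense.

\begin{theorem}\label{thm:dissipative}
Under the assumptions of Theorem \ref{thm:converse}, fix $\lambda\ge0$. Suppose that $D_0$ in Definition \ref{def:admissible} can be chosen so that, under $\delta u=D_0\delta y$, all Floquet exponents of the linearization along $\gamma_0$ have real part less than $-\lambda$. Let $\mathcal E_\lambda$ be the class of environments that are strictly $0$-dissipative with rate $\lambda$.
\begin{enumerate}
\item If $\lambda=0$, the supremum of $\htop(\calA)$ over the attractors of closed loops with $\Delta\in\mathcal E_0$ equals $h_0(\Sigma)$.
\item If $\lambda>0$ and $m$ is an integer with $n\le m<d_\lambda(\Sigma)$, some $\Delta\in\mathcal E_\lambda$ produces an attractor that contains an $m$-dimensional disc. In particular, if $d_\lambda(\Sigma)$ is finite, larger than $n$ and not an integer, the largest topological dimension of an attractor with $\Delta\in\mathcal E_\lambda$ is $\lfloor d_\lambda(\Sigma)\rfloor$.
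\end{enumerate}
\end{theorem}

Both theorems are proved in Section \ref{sec:proofs}. The converse passivity and small-gain theorems \cite{Khong} state that a lack of dissipativity allows some dissipative environment to destroy stability. Chua's local activity principle \cite{Chua} proposes the same lack as the source of complex behavior. Theorem \ref{thm:dissipative} makes the link quantitative. Under its assumptions, a positive defect produces chaos in some dissipative environment, and the defect is the exact supremum of the entropy so produced.

\begin{remark}
The stabilizability assumption cannot be dropped from Theorem \ref{thm:dissipative}. Take $\dot x=ax+u$, $y=x$, $s=u^2-y^2$ and $a>1$. The storage $P=1$ and the feedback $u=y$ show that $h_0=a+1$. But the system is also strictly $1$-dissipative with rate $0$ and storage $-\delta x^2$. For $\Delta\in\mathcal E_0$, a quadratic form then decreases at a definite rate along differences of closed-loop solutions. At most one solution is bounded on $\real$, so the entropy is zero.

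The example also shows that the degree complements the inertia $p$ and does not replace it. When all components share a gap, the bound of \cite{FS17} can be the smaller one.
\end{remark}

\begin{example}\label{ex:msd2}
The system \eqref{eq:msd} is feedback linearizable, so any state can be steered to any other. Its linearization at the origin has transfer function $(2z+1)/(z^2+8z-1)$, without cancellation. The system is therefore minimal. The gain $D_0=-4$ gives the characteristic polynomial $z^2+16z+3$, whose roots are smaller than $-\mu$.

Theorem \ref{thm:dissipative} and \eqref{eq:msd-defect} now give exact values. The supremum of the entropy in strictly $0$-passive environments is $\sqrt{17}-4$. If $0<\lambda<\mu$ and $\mu/\lambda$ is not an integer, the largest topological dimension in strictly $0$-passive environments with rate $\lambda$ is $1+\lfloor\mu/\lambda\rfloor$.

For slopes in $[-3,1]$, the system is $1$-passive with rate $1$, with the storage given in \cite{FS17}. A strictly $0$-passive environment with rate $1$ then allows only one-dimensional behavior. If the rate of the environment is only $0.01$, attractors of dimension $13$ occur, and attractors of dimension $14$ do not.
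\end{example}

\section{From volume growth to attractors}
\label{sec:proofs}

The environment drives the system around a long periodic trajectory. For most of the period it applies the controller of Proposition \ref{prop:duality}. During the remaining time it reads the deviation of the system from that trajectory, erases it, and writes a new one. The first lemma shows that this reset has a bounded price. We call the extra assumption of Theorem \ref{thm:dissipative} the \emph{stable case}.

\begin{lemma}\label{lem:reset}
Let \eqref{eq:plant} be minimal and let $s$ be admissible. Fix $\lambda\ge0$, a compact set $\mathcal K\subset\real^n$ and an integer $m\ge1$. There are constants $\tau$, $K$ and $0<\alpha\le1/2$ with the following property.

Any point of $\mathcal K$ is joined to any other by a segment of duration at most $\tau$, called a return segment. Let $G:\real^{n+m}\to\real^{n+m}$ be smooth and $\alpha$-Lipschitz, with $G(0)=0$. Along the return segment there are controllers with state $(e,w,\zeta)\in\real^m\times\real^n\times\real^{n+m}$ and loss at most $K$ whose closed-loop transition maps converge, in $C^1$ on bounded sets, to
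\[
(z,w,\zeta)\mapsto(G(z),0,0),\qquad z=(\delta x,e).
\]
In the stable case one can take $K=0$.
\end{lemma}

\begin{proof}
[\emph{The return segment}] Let $o$ be the initial state of $\gamma_0$ and $t_0$ its period. Given $x\in\mathcal K$, steer $x$ to $o$ and add one turn of $\gamma_0$. The linearization along this segment is controllable. By the implicit function theorem, all states near $x$ are steered to $o$ by nearby segments. Likewise, one turn of $\gamma_0$ followed by a segment from $o$ to $x$ can be perturbed to reach all states near $x$. By compactness, every point of $\mathcal K$ is joined to and from $o$ by segments of bounded duration in a fixed compact set.

The return segment goes to $o$, makes $\nu+7$ turns of $\gamma_0$, and goes to its end point. The integer $\nu\ge0$ is chosen below.

Multiplying all signals and the controller state by $e^{\lambda t}$ reduces the construction to $\lambda=0$, with $A+\lambda I$ in place of $A$. This multiplies $G$ by a factor of at most $e^{\lambda\tau}$, which we absorb at the end by reducing $\alpha$.

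Put $\delta u=D_0\delta y+v$. For $v=0$, let $M_-$ and $M_+$ be the transition matrices along the first and last pieces, and let $\Lambda$ be that of one turn. These matrices and their inverses are uniformly bounded. In the stable case, $\Lambda^\nu\to0$ as $\nu\to\infty$.

[\emph{The operations}] Output feedback preserves controllability and observability. Let $\Phi_0$ be the transition matrix within a turn, and let $\mathcal W_o$ and $\mathcal W_c$ be the observability and reachability Gramians of a turn. With $v=0$, the equation
\[
\dot w=\mathcal W_o^{-1}\Phi_0(t,0)^TC^T\delta y
\]
adds to $w$ the value of $\delta x$ at the start of the turn. For a constant vector $a$, the input
\[
v=B^T\Phi_0(t_0,t)^T\mathcal W_c^{-1}a
\]
adds $a$ to the value of $\delta x$ at the end of the turn.

Let $b,\kappa\in(0,1]$ and split $\zeta=(\zeta_x,\zeta_e)$. The controller performs the following operations, each during one turn. States that are not mentioned are held constant, and $v=0$ unless $\delta x$ is being modified.
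\begin{enumerate}
\item Multiply $w$ and $\zeta$ by $\kappa$, by linear damping.
\item Add to $w$ the value of $b\,\delta x$ at the start of the turn. Afterwards, wait $\nu$ turns.
\item Add $-b^{-1}\Lambda^{\nu+2}w$ to $\delta x$.
\item Add $b^{-1}G\big(b^{-1}(\Lambda M_-)^{-1}w,\,e\big)$ to $\zeta$, at constant speed.
\item Multiply $w$ and $e$ by $\kappa$.
\item Add $b\exp(4t_0)\zeta_e$ to $e$, and add $b(M_+\Lambda)^{-1}\zeta_x$ to $\delta x$.
\item Multiply $\zeta$ by $\kappa$.
\end{enumerate}
Finally, change coordinates by multiplying the controller state by $\exp(-\vartheta(t))$, where $\vartheta(t)\le4t_0$ is the time spent so far in operations 2, 3, 4 and 6.

The transition map depends smoothly on the initial state and on $\kappa$, down to $\kappa=0$. At $\kappa=0$, operation 2 gives $w=b\Lambda M_-\delta x(0)$, operation 3 gives $\delta x=0$, and operation 4 gives $\zeta=b^{-1}G(z)$. The final state is $(G(z),0,0)$, as required.

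[\emph{The loss}] Let $J$ be the Jacobian of the drift of the controller. By \eqref{eq:D0}, inequality \eqref{eq:loss} holds with $\rho=\rho_0$ as soon as
\begin{equation}\label{eq:reset-loss}
J+J^T+\beta^{-1}B_eB_e^T+K_0C_e^TC_e\le2W .
\end{equation}
Outside operations 2, 3, 4 and 6, the left-hand side is nonpositive for every $\kappa$. During these four operations, the change of coordinates contributes $-2I$. The remaining coefficients are $O(b)$ in operations 2 and 6, $O(\|\Lambda^{\nu+2}\|/b)$ in operation 3, and $O(\alpha/b^2)$ in operation 4. The implied constants do not depend on $\nu$, $\kappa$, $G$ or the end points.

Any fixed choice of $b,\nu,\alpha$ thus gives a uniformly bounded loss. In the stable case, choose $b$ small, then $\nu$ large, then $\alpha$ small. Then \eqref{eq:reset-loss} holds with $W=0$.
\end{proof}

The reset will be used to fold the expanded directions. The next lemma is a standard horseshoe construction, in the spirit of \cite{Newhouse}.

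\begin{lemma}\label{lem:fold}
Let $0<\alpha\le1/2$ and $\omega_1,\dots,\omega_k\ge4\pi/\alpha$. Define $\calR_0:\real^N\to\real^N$ by
\[
\calR_0(z)=(\alpha\sin\omega_1z_1,\dots,\alpha\sin\omega_kz_k,0,\dots,0).
\]
Every $C^1$ embedding $\calR$ of $[-1,1]^N$ sufficiently $C^1$-close to $\calR_0$ has an attractor that contains a $k$-dimensional disc and has entropy at least $\sum_i\log\frac{\alpha\omega_i}{2\pi}$ per iterate.
\end{lemma}

\begin{proof}
The map $\calR$ sends the cube into its interior, so the intersection of the forward images of the cube is an attractor. Near the origin, $\calR$ has a hyperbolic fixed point with $k$ unstable eigenvalues. Its local unstable manifold lies in the attractor.

The interval $\mathcal I=[-\alpha/2,\alpha/2]$ contains at least $\alpha\omega_i/\pi-2\ge\alpha\omega_i/(2\pi)$ full intervals of monotonicity of $\sin\omega_iz_i$. The first $k$ components of $\calR_0$ therefore have at least $\prod_i\alpha\omega_i/(2\pi)$ continuous inverse branches
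\[
S_a:[-3\alpha/4,3\alpha/4]^k\to\mathcal I^k
\]
with disjoint compact images.

Write points as $(p,q)\in\real^k\times\real^{N-k}$, and write $\calR=\calR_0+(r,r')$, where all components of $r$ and $r'$ are at most $\alpha/4$ in absolute value. Given a periodic sequence of branches $(a_j)$, consider the map
\[
p_j\mapsto S_{a_j}\big(p_{j+1}-r(p_j,q_j)\big),\qquad q_j\mapsto r'(p_{j-1},q_{j-1})
\]
on sequences of the same period in $\mathcal I^k\times[-1,1]^{N-k}$. It has a fixed point by Brouwer's theorem. That fixed point is a periodic orbit of $\calR$ with itinerary $(a_j)$. These orbits lie in the attractor, and orbits with different itineraries are uniformly separated. Counting them gives the entropy bound.
\end{proof}

To obtain dimension, the expansion of a few directions must be shared among many. We do this by permuting directions cyclically. Related exchanges of modes are used for dissipative partial differential equations in \cite{EZK}, and lower bounds on dimension are obtained by mixing directions along homoclinic loops in \cite{TZ}.

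\begin{proof}[Proof of Theorems \ref{thm:converse} and \ref{thm:dissipative}]
All upper bounds follow from \eqref{eq:bounds}, since topological dimension never exceeds Hausdorff dimension. We construct environments for the lower bounds.

[\emph{Expansion}] Fix $h<h_\lambda(\Sigma)$, an integer $m\ge n$, and a number $\eta\ge0$, with $\eta=0$ if $m=n$. Some compact set $\calO$ contains segments $\gamma$ of arbitrarily large duration $T$ with $c(\gamma)>hT$. Let $\tau,K,\alpha$ be given by Lemma \ref{lem:reset} for the projection of $\calO$ on the state space. They do not depend on $T$.

Along $\gamma$, use the controller of Proposition \ref{prop:duality} with $c=hT$. Append $m-n$ decoupled scalar states, each with pole $-\lambda+\eta/(m-n)$. The resulting controller has state $e\in\real^m$ and loss at most $\eta T$. Its closed-loop transition matrix has a singular value decomposition $\Phi=O_1\operatorname{diag}(\sigma_i)O_2$ with
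\begin{equation}\label{eq:product}
\sigma_1\cdots\sigma_m\ge\exp\big((h+\eta-m\lambda)T\big).
\end{equation}
Append also the states $w$ and $\zeta$, decoupled and with poles at $-\lambda$. This adds no loss.

A \emph{round} consists of $\gamma$ followed by the return segment from the end of $\gamma$ to its start. On the return segment, use Lemma \ref{lem:reset} with $G(z)=O_2^T\hat G(O_1^Tz)$, where $\hat G$ is smooth and $\alpha$-Lipschitz and $\hat G(0)=0$. A round has duration between $T$ and $T+\tau$, and loss at most $\eta T+K$. In the coordinate $\bar z=O_2z$, its transition map is as close as we wish, in $C^1$ on bounded sets, to
\[
(\bar z,w,\zeta)\mapsto\big(\hat G(\operatorname{diag}(\sigma_i)\bar z),0,0\big).
\]

[\emph{Folding for entropy}] Let $\lambda=0$ and $m=n$. A period consists of one round. Let $k$ be the number of indices $i\le n$ with $\sigma_i\ge4\pi/\alpha$. Put $\hat G_i(z)=\alpha\sin z_i$ for $i\le k$, and $\hat G_i=0$ otherwise. The limit map is $\calR_0$ with $\omega_i=\sigma_i$. By \eqref{eq:product}, the entropy bound of Lemma \ref{lem:fold} is at least
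\begin{equation}\label{eq:entropy}
hT-n\log(4\pi/\alpha).
\end{equation}

[\emph{Folding for dimension}] Let $\lambda>0$ and suppose that $h+\eta>m\lambda$. A period consists of $m$ rounds. Let $\mathsf S$ shift the first $m$ coordinates cyclically and annihilate the others. Use $\hat G(z)=\alpha\mathsf Sz$ in the first $m-1$ rounds, and $\hat G(z)=\alpha\sin(\mathsf Sz)$, componentwise, in the last.

Each of the first $m$ coordinates is multiplied once by each of $\sigma_1,\dots,\sigma_m$ and returns to its place. The limit map is therefore $\calR_0$ with $k=m$ and
\[
\omega_1=\dots=\omega_m=\alpha^{m-1}\sigma_1\cdots\sigma_m .
\]
By \eqref{eq:product}, this number exceeds $4\pi/\alpha$ for large $T$.

In both cases, fix $T$, and then choose the resets so that the period map lies in the open $C^1$ neighborhood provided by Lemma \ref{lem:fold}. The next two steps change the period map by arbitrarily small amounts, so it stays in that neighborhood.

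[\emph{Smoothing}] The nominal trajectory $(x_*,u_*)$ is periodic, but $u_*$ is only bounded and measurable. Its linearization is controllable over a period. Hence there are smooth periodic inputs $v_1,\dots,v_n$ such that the end point reached from $x_*(0)$ under $u_*+\sum a_iv_i$ is a local diffeomorphism of $a\in\real^n$ near $0$.

Replace $u_*$ by its mollifications. The end point maps converge uniformly near $a=0$. By degree theory, they take the value $x_*(0)$ at points $a$ that tend to $0$. We obtain smooth periodic trajectories whose linearizations converge boundedly and in $L^1$ to the original one. We keep the notation $(x_*,u_*,y_*)$ for one of them.

Next, mollify $F,B_e,C_e,D_e$ and $W$ in $t$. Since $R\ge0$, the left-hand side of \eqref{eq:loss} is convex in the coefficients. Thus \eqref{eq:loss} is preserved, and so is the integral of $\tr W$ over a period. Finally, subtract a small positive multiple of the controller state from $F$, which makes \eqref{eq:loss} strict. By Gronwall's inequality, all these changes move the period map arbitrarily little in $C^1$ on the cube.

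[\emph{Scaling}] Let $e$ now denote the whole controller state. For $\eps>0$, define the environment $\Delta$ by
\begin{equation}\label{eq:environment}
\begin{aligned}
\dot e&=\eps F(t,e/\eps)+B_e(t)\big(y-y_*(t)\big),\\
u&=u_*(t)+C_e(t)e+D_e(t)\big(y-y_*(t)\big).
\end{aligned}
\end{equation}
Its linearization along any trajectory satisfies \eqref{eq:loss}. The storage $P=I$ therefore gives
\begin{equation}\label{eq:env-defect}
h_\lambda(\Delta)\le\eta+K/T ,
\end{equation}
and $\Delta\in\mathcal E_\lambda$ if $\eta=K=0$.

In the coordinates $\big((x-x_*(t))/\eps,\,e/\eps\big)$, the closed loop of \eqref{eq:plant} and \eqref{eq:environment} converges as $\eps\to0$ to the closed loop of \eqref{eq:lin} and \eqref{eq:controller}. The convergence is in $C^1$ on bounded sets. For small $\eps$, Lemma \ref{lem:fold} applies to the period map of the nonlinear closed loop and yields an attractor $\calA$.

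[\emph{Conclusion}] In the entropy construction, $\Delta$ has order $4n$ and $h_0(\Delta)\le K/T$. By \eqref{eq:entropy}, $\liminf\htop(\calA)\ge h$ as $T\to\infty$. Since $h<h_0(\Sigma)$ is arbitrary, this proves the entropy statement of Theorem \ref{thm:converse}. In the stable case $K=0$, which proves part 1 of Theorem \ref{thm:dissipative}.

In the dimension construction, $\calA$ contains an $m$-dimensional disc. Given $d<d_\lambda(\Sigma)$, choose
\[
m>\max(n,d),\qquad \eta=\lambda(m-d),\qquad \lambda d<h<h_\lambda(\Sigma).
\]
Then $h+\eta>m\lambda$, and \eqref{eq:env-defect} gives $\dim\calA-d_\lambda(\Delta)\ge d-K/(\lambda T)$. This completes the proof of Theorem \ref{thm:converse}. For part 2 of Theorem \ref{thm:dissipative}, use the given $m$, with $\eta=0$ and $m\lambda<h<h_\lambda(\Sigma)$.
\end{proof}

\begin{remark}
Theorem \ref{thm:converse} also holds with time-invariant environments, if their state may include one more variable $\theta$ on a circle. Replace $t$ in \eqref{eq:environment} by $\theta$, with $\dot\theta=1$. The disc in the attractor gains one dimension, and the entropy bound is unchanged.

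On a compact set, the linearization acquires terms of order $|\delta\theta|$. The slack and the strictness in \eqref{eq:loss} absorb them, up to a remainder $K_1\delta\theta^2$. With the storage $|\delta e|^2+k\,\delta\theta^2$, the trace $\tr(P^{-1}W)$ increases by $\lambda+K_1/(2k)$, and $k$ is arbitrary. The bound \eqref{eq:env-defect} thus increases by $\lambda$, which is one unit of degree.
\end{remark}

\section{Conclusions}

The defect of a differential dissipation inequality gives an interconnection theory for dimension and entropy that needs no spectral gap. For minimal systems without feedthrough and admissible supplies, this theory is exact over time-periodic environments. The defect is the worst-case contribution of the component to the attractors themselves, as well as to the growth of volumes.

Three limitations remain. The storages in Definition \ref{def:defect} may depend on the trajectory. A constant storage is optimal in Example \ref{ex:msd}, but we do not claim that storages depending only on the state are optimal in general. The attractors that we construct are not claimed to be transitive. Finally, Theorem \ref{thm:dissipative} does not determine the largest dimension in $0$-dissipative environments when $d_\lambda(\Sigma)\le n$.

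\appendix
\section*{Appendix}

\begin{proof}[Proof of Proposition \ref{prop:duality}]
The notation introduced here is local to this proof.

[\emph{Normalization}] Fix $c'$ with $c<c'<c(\gamma)$. We claim that for some $\rho\in(0,\rho_0]$, every storage with slack $\rho$ has cost larger than $c'$. Suppose not. Under $\delta u=D_0\delta y$ we have $s_\rho\le0$. Lemma \ref{lem:volume} and the subadditivity of $\ell$ then bound $\ell(P(t)^{-1/2})$ for all storages of cost at most $c'$, uniformly in $t$ and $\rho$. Hence $P\ge kI$ with $k$ independent of $\rho$. This gives $c(\gamma)\le c'$, a contradiction.

Fix such a $\rho$, and put $R_\rho=R+\rho I$ and $Q_\rho=Q+\rho I$. By \eqref{eq:D0}, $LR_\rho^{-1}L^T-Q_\rho>0$. The variables
\[
\tilde u=R_\rho^{1/2}\delta u+R_\rho^{-1/2}L^T\delta y,\qquad \tilde y=(LR_\rho^{-1}L^T-Q_\rho)^{1/2}\delta y
\]
give $s_\rho=|\tilde u|^2-|\tilde y|^2$. Multiply all signals by $e^{\lambda t}$ and rename. The system becomes $\dot x=Ax+Bu$, $y=Cx$, with bounded measurable coefficients, rate $0$ and supply $|u|^2-|y|^2$.

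Let $\mathcal P$ be the set of $H^1$ curves of positive definite matrices with $P(0)=P(T)=I$. For $P\in\mathcal P$, put
\[
N=\dot P+A^TP+PA+PBB^TP+C^TC,\qquad M=P^{-1}N .
\]
The matrix $M$ is self-adjoint for the inner product defined by $P$. Write $M=M_+-M_-$ for its decomposition into positive and negative parts, and put $N^\pm=PM_\pm\ge0$. We have
\[
\tfrac{d}{dt}(x^TPx)-|u|^2+|y|^2=x^TNx-|u-B^TPx|^2 .
\]
So $(P,N^+/2)$ is a storage with cost $J(P)/2$, where $J(P):=\int_0^T\tr M_+$. Therefore
\[
J_*:=\inf_{\mathcal P}J\ge2c' .
\]

[\emph{Regularization}] Let $\chi_\eps(a)=\eps\log(1+e^{a/\eps})$. This function is convex and satisfies
\begin{equation}\label{eq:softplus}
0\le\chi_\eps(a)-a_+\le\eps,\qquad 0<\chi_\eps'<1,\qquad a_+\big(1-\chi_\eps'(a)\big)\le\eps,\qquad a_-\chi_\eps'(a)\le\eps .
\end{equation}
Consider the functional
\[
J_\eps(P)=\int_0^T\Big(\tr\chi_\eps(M)+\eps\tr\big((P^{-1}\dot P)^2\big)\Big)dt .
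\]
Along a minimizing sequence, the second term bounds $P$ and $P^{-1}$ uniformly and bounds $\dot P$ in $L^2$. The integrand is nonnegative and convex in $\dot P$. The direct method gives a minimizer $P_\eps\in\mathcal P$, with associated matrices $N_\eps$ and $M_\eps$. Comparison with a fixed curve gives $\limsup J_\eps(P_\eps)\le J_*$ as $\eps\to0$. Hence
\begin{equation}\label{eq:penalty}
J(P_\eps)\to J_*,\qquad \eps\int_0^T\tr\big((P_\eps^{-1}\dot P_\eps)^2\big)\to0 .
\end{equation}

We need bounds that are uniform in $\eps$. Every $P\in\mathcal P$ has $\int\tr(P^{-1}\dot P)=0$, so
\[
\int_0^T\Big(\tr M_-+\tr(B^TPB)+\tr(CP^{-1}C^T)\Big)=J(P)-2\int_0^T\tr A .
\]
It follows that $P_\eps^{-1/2}(\dot P_\eps+A^TP_\eps+P_\eps A)P_\eps^{-1/2}$ is bounded in $L^1$. Along each nonzero solution of $\dot x=Ax$, the function $\log(x^TP_\eps x)$ therefore has uniformly bounded variation. Thus $P_\eps$ and $P_\eps^{-1}$ are uniformly bounded, and $\dot P_\eps$ and $N_\eps^\pm$ are bounded in $L^1$.

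[\emph{The multiplier}] Let $H(t)$ be a smooth matrix function with compact support in $(0,T)$, and let $V=I+\theta H$ for small real $\theta$. Replace $P_\eps$ by $V^TP_\eps V$. The effect on the spectrum of $M_\eps$ is the same as that of replacing $(A,B,C)$ by
\[
\big((VA+\dot V)V^{-1},\ VB,\ CV^{-1}\big).
\]
The derivative of $\tr((P_\eps^{-1}\dot P_\eps)^2)$ at $\theta=0$ is $4\tr(P_\eps^{-1}\dot P_\eps\dot H)$. Put
\[
Z_\eps=\chi_\eps'(M_\eps),\qquad \tilde Z_\eps=Z_\eps+2\eps P_\eps^{-1}\dot P_\eps .
\]
Stationarity at $\theta=0$ reads
\[
\int_0^T\tr\Big(\tilde Z_\eps\dot H+Z_\eps\big(HA-AH+HBB^TP_\eps-P_\eps^{-1}C^TCH\big)\Big)=0 .
\]
Since $H$ is arbitrary,
\[
\tfrac{d}{dt}\tilde Z_\eps=(A+BB^TP_\eps)Z_\eps-Z_\eps(A+P_\eps^{-1}C^TC).
\]

The matrices $Z_\eps$ are uniformly bounded, and $\tilde Z_\eps-Z_\eps\to0$ in $L^2$ by \eqref{eq:penalty}. The functions $\tilde Z_\eps$ are therefore uniformly Lipschitz and uniformly bounded. Moreover, $P_\eps\tilde Z_\eps$ is symmetric almost everywhere, and so everywhere by continuity.

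By the theorems of Helly and Arzel\`a--Ascoli, along a subsequence $P_\eps\to P$ at every point of $[0,T]$ and $\tilde Z_\eps\to Z$ uniformly. At every $t$, the matrix $PZ$ is symmetric. The spectrum of $Z$ lies in $[0,1]$ almost everywhere, and so everywhere by continuity. Also $P(0)=P(T)=I$, and
\begin{equation}\label{eq:Z}
\dot Z=(A+BB^TP)Z-Z(A+P^{-1}C^TC).
\end{equation}

We also have the complementarity relations
\begin{equation}\label{eq:compl}
N_\eps^+(I-Z)\to0,\qquad N_\eps^-Z\to0\qquad\text{in }L^1 .
\end{equation}
With $Z_\eps$ in place of $Z$, these follow from \eqref{eq:softplus}. Passing from $Z_\eps$ to $\tilde Z_\eps$ costs at most a constant times $\eps\int(1+|\dot P_\eps|)|\dot P_\eps|$, which tends to zero by \eqref{eq:penalty}. Passing from $\tilde Z_\eps$ to $Z$ uses uniform convergence and the $L^1$ bound on $N_\eps^\pm$.

[\emph{A family of solutions}] By \eqref{eq:Z}, $Z$ has constant rank $k\le n$ and factors as $Z=X\Psi$. Here $X$ is $n\times k$, $\Psi$ is $k\times n$, both have rank $k$, and
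\[
\dot X=(A+BB^TP)X,\qquad \dot\Psi=-\Psi(A+P^{-1}C^TC).
\]
If $k=0$, then \eqref{eq:compl} gives $J_*=0$, so $c<0$. The controller with $u=0$ and $n$ constant states then suffices. Assume that $k\ge1$, and put
\[
U=B^TPX,\qquad Y=CX,\qquad E=U^TU-Y^TY,\qquad S=\Psi X,\qquad \Theta=X^TPX .
\]
The columns of $(X,U,Y)$ are solutions of the system.

The matrix $Z$ is diagonalizable, so $Z^2=XS\Psi$ has rank $k$ and $S$ is invertible. Define
\[
\Gamma=\Theta S^{-1},\qquad \Pi=\Gamma-\Theta .
\]
Multiplying $PZ=Z^TP$ on the right by $X$ gives $PX=\Psi^T\Gamma$. Consequently,
\[
\Psi^T\Gamma\Psi=PZ\ge0,\qquad \Psi^T\Pi\Psi=P(Z-Z^2)\ge0 .
\]
Thus $\Gamma$ and $\Pi$ are symmetric, with $\Gamma>0$ and $\Pi\ge0$ at every $t$. Since $\Psi=\Gamma^{-1}X^TP$, we also have $\dot S=\Gamma^{-1}E$.

[\emph{Energy balance}] Put $\Theta_\eps=X^TP_\eps X$. Then $\dot\Theta_\eps=X^TN_\eps X+E_\eps$, where
\[
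E_\eps=X^T\big(PBB^TP_\eps+P_\eps BB^TP-P_\eps BB^TP_\eps-C^TC\big)X
\]
converges boundedly to $E$. We have $X=ZXS^{-1}$ and $X(S^{-1}-I)=(I-Z)XS^{-1}$. By \eqref{eq:compl}, both $N_\eps^-X$ and $N_\eps X(S^{-1}-I)$ tend to zero in $L^1$. Hence, in $L^1$,
\[
\tfrac{d}{dt}\big[\Theta_\eps(S^{-1}-I)\big]\ \to\ E(S^{-1}-I)-\Theta S^{-1}\Gamma^{-1}ES^{-1}=-E .
\]
The bracket converges to $\Pi$ at every $t$. So $\Pi$ is Lipschitz and
\begin{equation}\label{eq:Pi}
\dot\Pi=Y^TY-U^TU .
\end{equation}

[\emph{Volume growth}] Put $G_\eps=X\Theta_\eps^{-1}X^T$. Since $S^{-1}\dot S=\Theta^{-1}E$,
\[
\tfrac{d}{dt}\log\det(\Theta_\eps S^{-1})=\tr(G_\eps N_\eps^+)-\tr(G_\eps N_\eps^-)+\tr(\Theta_\eps^{-1}E_\eps-\Theta^{-1}E).
\]
The last two terms tend to zero in $L^1$.

For the first term, let $K_\eps=P_\eps^{-1}-G_\eps$. Then $K_\eps P_\eps X=0$, so $K_\eps P_\eps Z=0$. The symmetry of $P_\eps\tilde Z_\eps$ shows that $P_\eps Z-Z^TP_\eps\to0$ uniformly. Thus $K_\eps Z^T\to0$ uniformly. Together with \eqref{eq:compl}, this gives
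\[
K_\eps N_\eps^+=K_\eps Z^TN_\eps^++K_\eps(I-Z)^TN_\eps^+\to0\qquad\text{in }L^1 .
\]
We may therefore replace $\tr(G_\eps N_\eps^+)$ by $\tr(P_\eps^{-1}N_\eps^+)$, whose integral is $J(P_\eps)$. In the limit,
\begin{equation}\label{eq:growth}
\log\det\Gamma(T)-\log\det\Gamma(0)=J_* .
\end{equation}

[\emph{The controller}] For $\delta>0$, let $\Pi_\delta=\Pi+\delta I$ and consider the controller
\[
\dot\xi=\Pi_\delta^{-1}Y^T(y-Y\xi),\qquad u=U\xi,\qquad \xi\in\real^k .
\]
In the coordinate $e=\Pi_\delta^{1/2}\xi$, its coefficients are bounded and measurable. By \eqref{eq:Pi},
\[
\tfrac{d}{dt}|e|^2=|y|^2-|u|^2-|y-Y\xi|^2 ,
\]
so it has zero loss.

For each constant $\xi$, the pair $(x,e)=(X\xi,\Pi_\delta^{1/2}\xi)$ solves the closed loop. At $t=0$ and $t=T$, where $P=I$, the Gram matrix of this family is $X^TX+\Pi_\delta=\Gamma+\delta I$. By \eqref{eq:growth}, the closed loop expands its $k$-dimensional volume by a factor that tends to $\exp(J_*/2)\ge\exp(c')$ as $\delta\to0$. For small $\delta$, the factor exceeds $\exp(c)$.

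Append $n-k$ constant states to obtain an $n$-dimensional volume with the same growth. Undoing the normalization completes the proof.
\end{proof}

\end{document}
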